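# On the Possible Similarity Degrees between Solutions of Symmetric Random CSPs with Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li proved that the average similarity degree of Model GB, which weights an instance by its squared number of solutions, increases with the ratio $r$ of constraints to variables and has one jump when the domain size $d$ or the arity is large. This paper asks what can happen in typical instances of *symmetric* models, in which every constraint relabels the values of its variables at random. If instances are soluble with high probability at ratio $r_0$, we show that the expected similarity degree at $r<r_0$ is at most $r/r_0+1/\log_2 d+o(1)$. For large domains and arity this is the only restriction: every continuous curve below the diagonal is followed, to any given accuracy, by a model built from a single relation. The construction also gives any finite number of discontinuities inside the soluble region, upward or downward and of size close to 1. Each occurs at a sharp threshold, which may depend on the number of variables. There, one constraint removes all but an exponentially small fraction of the solutions.

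## 1. Introduction

The similarity of solutions is one of the basic ways to describe the solution space of a random constraint satisfaction problem (CSP). Xu and Li [14] studied it for Model GB, which contains random $k$-SAT and has a sharp solubility threshold [8]. They proved that, for large domains or large arity, an average of the similarity degree increases with the ratio of constraints to variables and jumps at one point. They interpreted the jump as a sudden shrinking of the solution space, and asked how it is related to the transition in solubility.

Their average is a ratio of two expectations, so it can be governed by rare instances. Later work has dealt with typical instances of particular models. For random $k$-SAT with large $k$, the set of similarity degrees has a gap [2,3]. The condensation transition predicted in [10] has been established, again for large $k$, in regular NAE-SAT [13] and in $k$-SAT [9]. Abbe and Montanari [1] proved concentration of the normalized logarithm of the number of solutions for Boolean models under convexity and other hypotheses, outside a countable set of ratios. Jumps in the number of forced variables are known in random Horn-SAT [11], but that model favours one of the two values.

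We know of no earlier model that shares the symmetry of Model GB and in which the similarity degree of a typical instance has been shown to jump inside the soluble region. We construct such models and determine, for large domains, which similarity curves this symmetry allows.

**Definition 1.1** *A symmetric model*

Let $D=\{1,\dots,d\}$, and fix a probability distribution on the nonempty proper subsets of $D^k$. Constraints $C_1,C_2,\dots$ on $n$ variables are generated independently as follows.

Step 1. *Choose a uniformly random ordered tuple $(v_1,\dots,v_k)$ of distinct variables, and a relation $R$ from the given distribution.*

Step 2. *Choose independent uniformly random permutations $\pi_1,\dots,\pi_k$ of $D$. An assignment $t$ satisfies the constraint if $(\pi_1(t(v_1)),\dots,\pi_k(t(v_k)))\in R$.*

The instance $\{C_1,\dots,C_m\}$ is denoted by $\phi_m$. Model GB is the case in which $R$ omits $q$ uniformly chosen tuples. If $R$ is fixed, we call the model GB$(R)$.

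**Definition 1.2** *Similarity degree of an instance*

The *similarity degree* of two assignments is the fraction of variables on which they agree. Let $N(\phi)$ be the number of solutions of $\phi$. Let $s(\phi)$ be the mean similarity degree of its $N(\phi)^2$ ordered pairs of solutions, with $s(\phi)=1$ if $\phi$ is insoluble.

In this notation the average of Xu and Li is $s_{av}=E(N^2s)/E(N^2)$. We write *whp* for "with probability tending to 1 as $n\to\infty$", all other parameters being fixed. Put
$$h(s)=-s\ln s-(1-s)\ln(1-s),\qquad H_d(s)=\frac{h(s)+(1-s)\ln(d-1)}{\ln d}.$$

**Theorem 1.1** *In any symmetric model, suppose that $\phi_{\lfloor r_0n\rfloor}$ is soluble whp. Let $0<r<r_0$ and $\bar s=\limsup_n E\,s(\phi_{\lfloor rn\rfloor})$. Then $H_d(\bar s)\ge 1-r/r_0$. In particular,*
$$\bar s\le \frac r{r_0}+\frac1{\log_2 d}.$$

The main result is the following construction. In it $1/M$ is approximately the solubility threshold, so $x=Mm/n$ is approximately the ratio divided by that threshold.

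**Theorem 1.2** *Let $0<\varepsilon<1/10$, let $\varepsilon=x_0<x_1<\dots<x_J=1-\varepsilon$, and let $y_1,\dots,y_J\in(0,1)$ be rational. There are integers $M,k$ and, for every sufficiently large $d$, a relation $R\subset D^k$ with the following property. In GB$(R)$ there are random integers $\tau_1,\dots,\tau_{J-1}$ such that whp, writing $x=Mm/n$, $\tau_0=0$ and $\tau_J=\infty$:*

*(a) $\phi_m$ is soluble for $x\le1-\varepsilon$ and insoluble for $x\ge1+\varepsilon$.*

*(b) For every $m$ with $\varepsilon\le x\le1-\varepsilon$ and $\tau_{j-1}\le m<\tau_j$, all but a fraction $e^{-n}$ of the pairs of solutions of $\phi_m$ have similarity degree within $\varepsilon/2$ of $y_jx$. Hence $|s(\phi_m)-y_jx|\le\varepsilon$.*

*(c) For $1\le j<J$ we have $\tau_{j-1}<\tau_j$, $\ |M\tau_j/n-x_j|\le\varepsilon$, and $0<N(\phi_{\tau_j})\le e^{-n}N(\phi_{\tau_j-1})$.*

*Moreover, for $1\le j<J$ there are deterministic numbers $r_j(n)$ such that $\tau_j/n-r_j(n)\to0$ in probability.*

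**Remark.** Take $J=3$, $x_1=1-6\varepsilon$, $x_2=1-3\varepsilon$ and $(y_1,y_2,y_3)=(\varepsilon,1-\varepsilon,\varepsilon)$, with $\varepsilon$ small and rational. The similarity degree stays below $2\varepsilon$ until one constraint lifts it above $1-9\varepsilon$. It remains there for linearly many steps. Then another constraint returns it to below $2\varepsilon$, and the instance is still soluble. Because the jump times are concentrated, averaging over instances does not smooth out the jumps.

Call $g:[0,1]\to[0,1]$ *attainable* if, for every $\varepsilon>0$ and all sufficiently large $d$, there are a symmetric model and a number $M$ for which whp statement (a) holds and $|s(\phi_m)-g(x)|\le\varepsilon$ whenever $\varepsilon\le x\le1-\varepsilon$.

**Theorem 1.3** *A continuous function $g:[0,1]\to[0,1]$ is attainable if and only if $g(x)\le x$ for all $x$.*

So Theorem 1.1 is optimal as $d\to\infty$, and the monotone, single-jump picture of [14] does not extend to typical instances of symmetric models. Our relations have very large constant arity and domain size. Theorem 1.2 makes no claim about Model GB itself or about $k$-SAT.

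Section 2 proves restrictions valid in all symmetric models. Section 3 defines $R$, and Sections 4 and 5 analyse its instances as constraints are added. The theorems are proved in Section 6, and Section 7 lists open questions.

## 2. Restrictions that hold in every symmetric model

The first proposition uses the argument behind Han's inequality [7].

**Proposition 2.1** *Under the hypothesis of Theorem 1.1,*
$$E\ln\max\{1,N(\phi_{\lfloor rn\rfloor})\}\ge(1-r/r_0-o(1))\,n\ln d.$$

**Proof.** Let $m=\lfloor r_0n\rfloor$ and $m'=\lfloor rn\rfloor$. Let $t$ be a uniform solution of $\phi_m$, or a uniform assignment if there is none. Relabelling the values of any variable preserves the law of $\phi_m$, so $t$ is uniform on $D^n$. Since the constraints are independent,
$$I_l:=I(t;C_l\mid C_1,\dots,C_{l-1})=I(t,C_1,\dots,C_{l-1};C_l).$$
The joint law of $t$ and the constraints is invariant under permuting the constraints. Hence $I_l=I(t,C_2,\dots,C_l;C_{l+1})\le I_{l+1}$. As $I_1+\dots+I_m\le n\ln d$, it follows that
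$$H(t\mid\phi_{m'})\ge(1-m'/m)\,n\ln d.$$
On the other hand, conditioning on whether $\phi_m$ is soluble gives
$$H(t\mid\phi_{m'})\le\ln2+E\ln\max\{1,N(\phi_{m'})\}+P(N(\phi_m)=0)\,n\ln d.\qquad∎$$

**Proposition 2.2** *Every instance satisfies $\ln\max\{1,N(\phi)\}\le H_d(s(\phi))\,n\ln d$.*

**Proof.** We may assume $\phi$ soluble. Let $\mu_v$ be the marginal at $v$ of a uniform solution, and let $s_v=\sum_{a\in D}\mu_v(a)^2$. Then $s(\phi)$ is the mean of the $s_v$, and $1/d\le s_v\le\max\mu_v$. The function $H_d$ is concave and decreasing on $[1/d,1]$. By subadditivity of entropy and Fano's inequality,
$$\ln N\le\sum_vH(\mu_v)\le\ln d\sum_vH_d(\max\mu_v)\le\ln d\sum_vH_d(s_v)\le H_d(s(\phi))\,n\ln d.\qquad∎$$

The next proposition is included for comparison. It shows that $s_{av}$ cannot detect the downward jumps of Theorem 1.2.

**Proposition 2.3** *In a symmetric model with $d\ge3$, if $0<r<r'$ then $\limsup_n s_{av}(r)\le\liminf_n s_{av}(r')$.*

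**Proof.** Two assignments of similarity degree $s$ both satisfy a random constraint with probability $P(s)+O(1/n)$. The orthogonal decomposition of the indicator of $R$ shows that $P$ is a nonconstant polynomial in $(ds-1)/(d-1)$ with nonnegative coefficients. Counting pairs as in [14], the weights that define $s_{av}$ concentrate near the maximum points of $d^{H_d(s)}P(s)^r$.

For $s<1/d$ we have $P(2/d-s)\ge P(s)$. We also have $H_d(2/d-s)>H_d(s)$, because $H_d'(1/d)=0$, $H_d''(s)=-1/(s(1-s)\ln d)$ and $d\ge3$. So all maximum points lie in $[1/d,1]$, where $P$ is strictly increasing. If $s$ and $s'$ are maximum points for $r$ and $r'$, multiplying the two optimality inequalities gives $P(s')\ge P(s)$. Hence $s'\ge s$. ∎

## 3. The relation $R$ and its random instances

The relation will be a union of boxes of $J$ levels. At level $j$ a constraint occupies $M$ variables and fixes the values of a fraction $y_j$ of them. Lower levels leave more solutions, but they are available only when few variables carry signals, and higher levels send more signals. This feedback makes each level fail abruptly. It resembles the bistability of loss networks [6]. Unions of boxes also appear in the random subcube model [12], but there the boxes form the whole solution set rather than one constraint.

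Fix the data of Theorem 1.2, and put $U=2/\varepsilon$ and $\beta=\varepsilon^2/100$. Choose positive rationals
$$\gamma\gg\eta\gg\kappa\gg\xi\gg\lambda\gg\zeta\gg1/c\gg1/M\gg\delta,$$
each sufficiently small in terms of the data and its predecessors. We require that $c$, $M$, $K=\kappa M$, $L=\lambda M$, $\xi L$ and all $y_jM$ be integers. Finally, $d$ is sufficiently large in terms of all these. Constants in $O(\cdot)$ depend only on the data and $\gamma$. Put $\gamma'=\gamma/(4U)$.

The $k=cM+JL+K$ positions of a constraint are called *slots*. They form a *main block* of $cM$ slots, $J$ *signal blocks* of $L$ slots each, and $K$ *probes*. The $l$-th main slot has *rank* $\min(l/M,U)$. The rank of a slot $\sigma$ is written $u_\sigma$.

**Definition 3.1** A *pattern of level $i\in\{1,\dots,J\}$* gives each slot a *load* in $[0,1]$, as follows.

1. Exactly $y_iM$ main slots have load 1; these are *tight*. Exactly $(1-y_i)M$ other main slots have a common load $\ell$; these are *loose*.
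2. In each of the first $i$ signal blocks, exactly $(1-\xi)L$ slots have load 1.
3. If $i<J$, all but $T_i=\lfloor K\lambda ix_i\rfloor$ of the probes have load $\delta$.

All other loads are 0. The number $\ell$ is determined by requiring that the total load, called the *cost*, equal
$$M(1-2J\gamma+i\gamma)+\gamma'\sum_{\sigma\text{ tight}}u_\sigma.\tag{3.1}$$

The last term of (3.1) lies in $[0,\gamma M/4]$. Therefore $\gamma/2\le(1-y_i)(1-\ell)\le2J\gamma+J\lambda+\kappa$, and so
$$2/3\le\ell\le1-\gamma/2.$$
The set of patterns is finite and does not depend on $d$. The *box* of a pattern with loads $\ell_\sigma$ is $\prod_\sigma\{1,\dots,\lceil d^{1-\ell_\sigma}\rceil\}$. We define $R$ to be the union of these boxes.

**Definition 3.2** A *plan* $\omega$ for an instance chooses a pattern for each constraint. Its *box* $B(\omega)$ is the set of assignments that, after relabelling, lie in all the chosen boxes. The plan is *feasible* if $B(\omega)\neq\emptyset$. We write $\mathrm{cost}(\omega)$ for its total cost and $\bar\imath$ for its mean level.

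The solution set is the union of the boxes $B(\omega)$. Each of them is a product, over the variables, of sets of allowed values.

Let $m^+=\lfloor(1-\varepsilon)n/M\rfloor$. Call $m$ *admissible* if $\varepsilon\le x\le1-\varepsilon$. A variable is *regular* if it lies under at most $\gamma/(8\delta)$ slots of $\phi_{m^+}$ and has the following property. However those slots are given loads that occur in patterns, with total $z$, the number of allowed values is 0 if $z>1$ and lies in $[d^{1-z-\eta},d^{1-z+\eta}]$ if $z\le1$.

For a variable obeying this degree bound, $z\le1$ holds in exactly two cases:

- the variable carries one load 1 and nothing else;
- it carries at most one loose load and any number of loads $\delta$. Then $z\le1-3\gamma/8$.

**Proposition 3.1** *Whp at most $\zeta n/M$ slots of $\phi_{m^+}$ lie on irregular variables. In that case, for admissible $m$, every feasible plan satisfies*
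$$\big|\log_d|B(\omega)|-(n-\mathrm{cost}(\omega))\big|\le2\eta n.\tag{3.2}$$

**Proof.** The degree of a variable is binomial with mean at most $k/M$. For small $\delta$, the expected number of slots on variables exceeding the degree bound is at most $\zeta n/(4M)$.

Consider any other variable and any choice of loads. The allowed values form an intersection of independent uniformly random subsets of $D$. Its size has mean $(1+o_d(1))d^{1-z}$ and variance at most the mean. Apply Markov's inequality if $z>1$ and Chebyshev's if $z\le1-3\gamma/8$; a single load 1 allows exactly one value. The number of choices of loads is bounded independently of $d$, so the variable is regular with probability $1-o_d(1)$.

Thus the expected number of slots on irregular variables is at most $\zeta n/(2M)$. Replacing one constraint changes the number of slots on regular variables by a bounded amount, so McDiarmid's inequality gives the first claim.

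In (3.2), a regular variable contributes an error of at most $\eta$, and an irregular one at most its degree. ∎

**Proposition 3.2** *Whp the following hold in $\phi_{m^+}$.*

*(i) Any $q$ signal blocks cover at least $(1-\xi/2)Lq$ variables.*

*(ii) Any $p$ main blocks cover at least $\min\{pM/\zeta,(1-\varepsilon/2)n\}$ variables. In particular, fewer than $\zeta n/M$ main blocks avoid any given set of more than $\varepsilon n/2$ variables.*

**Proof.** (i) Put $z=qL/n\le J\lambda$. There are at most $(e/z)^q$ choices of blocks. Expose their slots one at a time; each repeats an earlier variable with probability at most $2z$. So the probability of failure for this $q$ is at most
$$\big[(e/z)\,2^L(2z)^{\xi L/2}\big]^q\le z^q.$$
Here we used that $2(2J\lambda)^{\xi/4}\le1$ and that $L$ is large.

(ii) Put $z=\min\{pM/(\zeta n),1-\varepsilon/2\}$. There are at most $(e/(\zeta z))^p$ choices of blocks and at most $(e/z)^{pM/\zeta}$ sets of $\lfloor zn\rfloor$ variables. The blocks lie inside a given such set with probability at most $z^{cMp}$. For large $c$ the product of these three bounds is at most $z^p$.

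Both sums, over $q$ and over $p$, tend to 0 by dominated convergence. ∎

**Proposition 3.3** *Whp the following holds for every admissible $m$. Choose levels for the $m$ constraints, and loaded signal slots as in Definition 3.1. Let $W$ be any set that differs in at most $2\zeta n$ elements from the set of variables under those slots. Then all but at most $\eta m$ constraints have $K(|W|/n\pm\eta\lambda/2)$ probes on $W$.*

**Proof.** Condition on the variables under all slots other than probes. There are at most $J^m\exp(h(\xi)JLm+h(2\zeta)n)$ possible sets $W$.

For a fixed $W$, the probe counts of the constraints are independent and hypergeometric, with mean $K|W|/n+o(1)\le3J\lambda K$. By Chernoff's bound, each is outside the stated range with probability at most $2\exp(-\eta^2\lambda K/(50J))$.

Now $\lambda K=\kappa L$ and $n\le Lm/(\lambda\varepsilon)$. A union bound over $W$ and over the exceptional constraints bounds the probability of failure by
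$$\exp\Big\{Lm\Big[Jh(\xi)+\frac{h(2\zeta)}{\lambda\varepsilon}+\frac{\ln(4J)}L-\frac{\eta^3\kappa}{50J}\Big]\Big\}.$$
The bracket is negative, so we may also sum over $m$. ∎

The ranks single out a preferred set of tight slots. Given an admissible $m$ and a level $j$, define $u^*$ by
$$1-e^{-xu^*}=y_jx.$$
Then $u^*\le y_j/(1-y_jx)\le1/\varepsilon$.

If a variable lies under a main slot of $\phi_m$ of rank at most $u^*$, call its main slot of least rank *leading*, breaking ties by the order of the constraints. A leading slot $\sigma$ is *clear* if $u_\sigma\le u^*-\beta$ and every other main slot on its variable has rank at least $u_\sigma+\beta$. Let $G$ be the set of leading slots, and let $G_a$ be the set of those in constraint $a$.

**Proposition 3.4** *Whp, for all admissible $m$ and all $j$,*
$$\sum_a\big||G_a|-y_jM\big|\le\eta n,\tag{3.3}$$
*and at most $\varepsilon n/10$ leading slots are not clear.*

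**Proof.** For $l\le u^*M$, the $l$-th main slot of $a$ is leading with probability between $e^{-xl/M}-o(1)$ and $e^{-x(l-1)/M}+o(1)$. For two slots of $a$, these events have covariance $o(1)$. Hence $E|G_a|=y_jM+O(1)$, and the variance of $|G_a|$ is at most $M+O(1)$. The sum in (3.3) therefore has mean at most $2m\sqrt M\le\eta n/2$.

At most $2\beta n$ main slots have rank in $(u^*-\beta,u^*]$. The expected number of pairs of main slots on a common variable, with ranks at most $u^*$ and within $\beta$ of each other, is at most $3\beta n/\varepsilon$. So on average at most $\varepsilon n/20$ leading slots are not clear.

Both quantities change by a bounded amount when one constraint is replaced. McDiarmid's inequality and a union bound complete the proof. ∎

In Sections 4 and 5 we assume the conclusions of Propositions 3.1–3.4, and $m$ is always admissible. Everything in those two sections is deterministic.

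## 4. The behaviour of the levels as a function of $r$

We first show when a level is unavailable and when it is available.

**Proposition 4.1** *Let $j<J$. If a feasible plan has $x\bar\imath\ge jx_j+\eta$, then at most $\eta m$ constraints have level $j$.*

**Proof.** Let $W$ be the set of regular variables under loaded signal slots. Each lies under only one such slot, so
$$|W|/n\ge(1-\xi)\lambda x\bar\imath-\zeta\ge\lambda(x\bar\imath-\eta/4).$$
By Proposition 3.3, all but $\eta m$ constraints have at least $K\lambda(x\bar\imath-3\eta/4)>T_j$ probes on $W$. None of these probes can be loaded, so these constraints do not have level $j$. ∎

**Proposition 4.2** *If $j=J$ or $x\le x_j-\sqrt\eta$, then $\phi_m$ has a feasible plan with $\bar\imath\le j+J\eta$.*

**Proof.** A *schedule* gives every main block $M$ of its variables and every signal block $(1-\xi)L$ of its variables, with no variable given twice. We check Hall's condition for $p$ main blocks and $q$ signal blocks. If $pM\le\xi Lq/2$, Proposition 3.2(i) suffices. Otherwise the demand is at most $pM(1+2/\xi)\le pM/\zeta$. It is also at most $(1-\varepsilon)(1+J\lambda)n\le(1-\varepsilon/2)n$, so Proposition 3.2(ii) suffices.

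Thus a schedule exists. It gives a plan with all levels equal to $J$ in which no variable carries two loads. This plan is feasible, which settles the case $j=J$.

Let $j<J$. Choose a schedule that gives main blocks as few variables lying under probes as possible. More than $\varepsilon n/2$ variables are neither scheduled nor under a probe. A main block containing one of them is given no variable under a probe, since otherwise we could exchange the two. By Proposition 3.2(ii), main blocks are therefore given at most $\zeta n$ variables under probes. Let $X$ consist of these variables and the irregular ones, so that $|X|\le2\zeta n$.

Start with every constraint at level $j$. Let $W$ be the union of $X$ and the variables scheduled to the signal blocks used by the current levels. As long as some constraint of level $j$ has more than $T_j$ probes on $W$, raise it to level $J$ and update $W$.

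Suppose that $\lfloor\eta m\rfloor+1$ constraints have been raised. Since $W$ only grows, each of them has more than $K\lambda jx_j$ probes on $W$. But at this moment $|W|/n\le\lambda(jx+2J\eta)$, and $jx+3J\eta\le jx_j$. This contradicts Proposition 3.3.

So the process stops with at most $\eta m$ constraints raised. Load the main and signal slots according to the schedule. In each constraint of level $j$, load $K-T_j$ probes outside $W$. Every loaded variable either carries a single load, or is regular and carries only loads $\delta$. The plan is feasible. ∎

Say that a plan is *above $j$* if at most $j\eta m$ of its constraints have level at most $j$. Such a plan has $\bar\imath\ge j+1-J^2\eta$. Every plan is above 0.

**Proposition 4.3** *Let $1\le j<J$.*

*(i) If $x\ge x_j+\sqrt\eta$, every feasible plan is above $j$.*

*(ii) If $|x-x_j|\le2\sqrt\eta$, every feasible plan either is above $j$ or has $\bar\imath\le j+\eta^{1/3}$.*

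**Proof.** Use induction on $j$. In both cases a feasible plan is above $j-1$, by (i) for $j-1$. In case (i),
$$x\bar\imath\ge(x_j+\sqrt\eta)(j-J^2\eta)\ge jx_j+\eta.$$
In case (ii), if $\bar\imath>j+\eta^{1/3}$, then
$$x\bar\imath\ge(x_j-2\sqrt\eta)(j+\eta^{1/3})\ge jx_j+\eta.$$
Proposition 4.1 now shows that the plan is above $j$. ∎

For $1\le j<J$ put $\theta_j=(j+\frac12)x_jn/M$. Call a set of constraints *$j$-crowded* if it has no feasible plan whose levels sum to at most $\theta_j$. This property is preserved by adding constraints. Define $\tau_j$ to be the least $m$ for which $\phi_m$ is $j$-crowded.

**Proposition 4.4** *For $1\le j<J$ we have $|M\tau_j/n-x_j|\le\sqrt\eta+o(1)$. For $1\le j\le J$ and $\tau_{j-1}\le m<\tau_j$, every feasible plan is above $j-1$, and some feasible plan has $\bar\imath\le j+\eta^{1/3}$.*

**Proof.** In the window $|x-x_j|\le2\sqrt\eta$ we have $\theta_j/m=j+\frac12+O(\sqrt\eta)$. By Proposition 4.3(ii), in this window $\phi_m$ is $j$-crowded exactly when all its feasible plans are above $j$. Otherwise it has one with $\bar\imath\le j+\eta^{1/3}$.

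Propositions 4.2 and 4.3(i) then locate $\tau_j$. The same two propositions give the remaining assertions outside the windows. ∎

## 5. The similarity degree between two jumps

Fix $j$ and $\tau_{j-1}\le m<\tau_j$. Let $\mathrm{cost}_m$ be the least cost of a feasible plan, and call a feasible plan *cheap* if its cost is at most $\mathrm{cost}_m+6\eta n$. For large $d$ there are at most $d^{\eta n}$ plans. So (3.2) gives
$$\big|\log_dN(\phi_m)-(n-\mathrm{cost}_m)\big|\le3\eta n.\tag{5.1}$$
It also shows that all but a fraction $d^{-\eta n}$ of the solutions lie in boxes of cheap plans.

Let $Y$ be the set of tight slots of a plan, and let $i_a$ be the level of constraint $a$. Put $w(i)=1-2J\gamma+i\gamma+\gamma'u^*y_i$. Then $0<w(i)\le1$ and $w(i+1)-w(i)\ge\gamma/2$. Since $|Y|=M\sum_ay_{i_a}$, formula (3.1) becomes
$$\mathrm{cost}(\omega)=M\sum_aw(i_a)-\gamma'\sum_{\sigma\in Y}(u^*-u_\sigma).\tag{5.2}$$
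We shall compare this with
$$Q=Mm\,w(j)-\gamma'\sum_{\sigma\in G}(u^*-u_\sigma).$$

**Proposition 5.1** *We have $\mathrm{cost}_m\le Q+O(\eta^{1/3})n$.*

**Proof.** By Proposition 4.4, some feasible plan has at most $2\eta^{1/3}m$ constraints of level other than $j$. Among feasible plans with the same levels, choose one that maximizes $|Y\cap G|$.

Call a constraint *exceptional* if it contains an irregular variable, or if every variable of its main block carries a load. More than $\varepsilon n/2$ variables carry no load. By Propositions 3.1 and 3.2(ii), at most $2\zeta n/M$ constraints are exceptional.

Let $\sigma\in G\setminus Y$ belong to constraint $a$ and lie on variable $v$. We claim that one of the following holds:

1. $a$ is exceptional or has level other than $j$;
2. all tight slots of $a$ are leading;
3. $v$ lies under a probe or a signal slot;
4. $v$ lies under a loaded main slot of an exceptional constraint.

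Suppose that none holds. Then $v$ is regular, so it carries at most one load, which comes from a main slot. If this load belongs to another constraint $b$, move it to a main slot of $b$ whose variable carries no load. The slot it leaves is not leading, because the leading slot on $v$ is $\sigma$.

Now $\sigma$ is unloaded or loose, and no other load lies on $v$. Exchange the roles of $\sigma$ and a tight slot of $a$ that is not leading. Readjust the loose loads of $a$, and of $b$ if it was changed, according to (3.1). All variables of these constraints are regular, and a regular variable tolerates any loose load together with loads $\delta$. So the new plan is feasible. It has larger $|Y\cap G|$, a contradiction.

By (3.3), cases 1 and 2 account for $O(\eta^{1/3})n$ slots. Cases 3 and 4 account for at most $(\kappa+J\lambda+2\zeta)n$. Both $|Y|$ and $|G|$ equal $y_jxn+O(\eta^{1/3})n$. Hence $|Y\triangle G|=O(\eta^{1/3})n$, and (5.2) gives the result. ∎

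**Proposition 5.2** *In a cheap plan, $O(\eta^{1/3})m$ constraints have level other than $j$, and $O(\eta^{1/3})n$ clear slots are not tight.*

**Proof.** Let $A$ be the number of constraints of level greater than $j$, and let $Z$ be the number of clear slots that are not tight. By Proposition 4.4, at most $J\eta m$ constraints have level less than $j$. Hence
$$M\sum_aw(i_a)\ge Mm\,w(j)+\tfrac\gamma2MA-J\eta n.$$

A regular variable lies under at most one tight slot. It therefore contributes no more to $\sum_{Y}(u^*-u_\sigma)$ than to $\sum_G(u^*-u_\sigma)$. It contributes at least $\beta$ less if its leading slot is clear and not tight. Irregular variables cause a total error of at most $U\zeta n$. By (5.2),
$$\mathrm{cost}(\omega)\ge Q+\tfrac\gamma2MA+\gamma'\beta Z-O(\eta)n.$$
Comparison with Proposition 5.1 gives $MA+Z=O(\eta^{1/3})n$. ∎

**Proposition 5.3** *All but a fraction $3d^{-\eta n}$ of the pairs of solutions have similarity degree within $\varepsilon/2$ of $y_jx$.*

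**Proof.** By Proposition 3.4 there are at least $(y_jx-\eta-\varepsilon/10)n$ clear slots, and they lie on distinct variables. By Proposition 5.2, any two cheap plans make all but $O(\eta^{1/3})n$ of them tight simultaneously. A tight slot allows a single value, which is the same in both plans. So any two solutions in cheap boxes have similarity degree at least $y_jx-\varepsilon/2$.

For the upper bound, let $\omega$ be cheap. By Proposition 5.2, at most $(y_jx+\varepsilon/4)n$ variables are irregular or carry a load 1. Every other variable has at least $d^{3\gamma/8-\eta}\ge d^{\gamma/4}$ allowed values.

Fix an assignment $t$. The fraction of $B(\omega)$ that agrees with $t$ on at least $\varepsilon n/4$ of these other variables is at most $2^nd^{-\gamma\varepsilon n/16}$. Summing over cheap plans, the number of solutions in cheap boxes whose similarity degree with $t$ exceeds $y_jx+\varepsilon/2$ is at most
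$$N(\phi_m)\,d^{\eta n}\,2^nd^{-\gamma\varepsilon n/16}\le N(\phi_m)\,d^{-\eta n}.$$
Finally, at most a fraction $2d^{-\eta n}$ of the pairs contain a solution outside all cheap boxes. ∎

## 6. Proofs of theorems

It remains to show that the jump times are concentrated. We use Bourgain's theorem from the appendix of [4], in the form given in [5, Section 2].

> *For all $C,\alpha>0$ there are $K_0,\delta_0>0$ with the following property. Let $\mathcal A$ be an increasing family of subsets of a finite set, and let $\phi$ contain each element independently with probability $p=o(1)$. Suppose that $\mu=P(\phi\in\mathcal A)$ satisfies $\alpha<\mu<1-\alpha$ and $p\,d\mu/dp\le C$. Then, with probability at least $\delta_0$, $\phi$ contains a member of the family of sets $B$ with $|B|\le K_0$ and $P(\phi\cup B\in\mathcal A)>\mu+\delta_0$.*

The replacement of fixed values by random constraints in the next proof follows [4] and [1].

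**Proposition 6.1** *Let $1\le j<J$, and let $r_j(n)$ be a median of $\tau_j/n$. Then $\tau_j/n-r_j(n)\to0$ in probability.*

**Proof.** Regard a constraint as a tuple of variables together with a tuple of permutations. Let $\phi$ contain each possible constraint independently, with expected total $\rho n$. Since $k\ge3$, repetitions in $\phi_m$ have probability $o(1)$. So, up to $o(1)$ in total variation, $\phi$ has the law of $\phi_m$ with a binomial number $m$ of constraints. Let $\mu(\rho)$ be the probability that $\phi$ is $j$-crowded.

Suppose the proposition fails. Then, along a subsequence, $\alpha<\mu<1-\alpha$ on an interval of length $\alpha$, for some fixed $\alpha>0$. By Proposition 4.4, this interval lies in the range $|M\rho-x_j|\le\sqrt\eta+o(1)$. At some point of it $\rho\,\mu'(\rho)$ is bounded, and Bourgain's theorem applies there. Since $\phi$ is soluble whp, there is a *soluble* set $B$ of at most $K_0$ constraints such that $\phi\cup B$ is $j$-crowded with probability greater than $\mu+\delta_0$. Fix satisfying values for its $b\le kK_0$ variables.

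Let $S(\phi)$ be the union of the boxes of all plans of $\phi$ with level sum at most $\theta_j$. By Proposition 4.3(ii), whp every such feasible plan has level sum at most $\theta_j-JK_0$. In that case, if some element of $S(\phi)$ takes the fixed values, then $\phi\cup B$ is not $j$-crowded.

The model is invariant under permuting variables and relabelling values. Hence
$$P\big(S(\phi)\cap A_1\cap\dots\cap A_b=\emptyset\big)\ge\mu+\delta_0-o(1),\tag{6.1}$$
where $A_1,\dots,A_b$ are independent, and each is the set of assignments giving a uniformly random variable a uniformly random value.

Let $S$ be any set of assignments, and put $q=P(S\cap A_1=\emptyset)$. Every pattern has a slot of load 1. So the assignments satisfying a random constraint lie in a union of $k$ sets which, up to $o(1)$ in total variation, are independent copies of $A_1$. A random constraint therefore excludes all of $S$ with probability at least $q^k-o(1)$. For a large constant $T$ not depending on $S$, a list of $T$ random constraints does so with probability at least $q-\delta_0/(2b)$.

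Replace $A_1,\dots,A_b$ in (6.1), one at a time, by such lists. We find that $bT$ random constraints exclude all of $S(\phi)$ with probability at least $\mu+\delta_0/2-o(1)$. When they do, the enlarged instance is $j$-crowded. But adding a bounded number of random constraints changes the law of $\phi$ by $o(1)$ in total variation. This is a contradiction. ∎

**Proof of Theorem 1.1.** Propositions 2.1 and 2.2 and the concavity of $H_d$ give
$$H_d\big(E\,s(\phi_{\lfloor rn\rfloor})\big)\ge1-r/r_0-o(1).$$
Pass to the upper limit. The second assertion follows from $H_d(s)\le1-s+1/\log_2d$. ∎

**Proof of Theorem 1.2.** By Proposition 4.2, $\phi_{m^+}$ is soluble whp. Every pattern costs at least $M(1-2J\gamma)$, so $|R|/d^k\le d^{-M(1-3J\gamma)}$ for large $d$. Hence $EN(\phi_m)\le d^{\,n-xn(1-3J\gamma)}$, which tends to 0 for $x\ge1+\varepsilon$. This proves (a).

Statement (b) is Proposition 5.3.

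Proposition 4.4 gives the order and location of the $\tau_j$. It also shows that $\phi_{\tau_j-1}$ has a feasible plan with $\bar\imath\le j+\eta^{1/3}$, whereas every feasible plan of $\phi_{\tau_j}$ has $\bar\imath\ge j+1-J^2\eta$. The last term of (3.1) lies in $[0,\gamma M/4]$, so
$$\mathrm{cost}_{\tau_j}-\mathrm{cost}_{\tau_j-1}\ge\gamma M\tau_j/2\ge\gamma\varepsilon n/2.$$
By (5.1), $N(\phi_{\tau_j})\le d^{-\gamma\varepsilon n/4}N(\phi_{\tau_j-1})$. This proves (c) for large $d$. The final assertion is Proposition 6.1. ∎

**Proof of Theorem 1.3.** Suppose $g$ is attainable, and let $0<x<1$. Theorem 1.1 with $r_0=(1-\varepsilon)/M$ gives
$$g(x)-\varepsilon\le\frac{x}{1-\varepsilon}+\frac1{\log_2d}$$
for all small $\varepsilon$ and all large $d$. Hence $g(x)\le x$ on $(0,1)$, and by continuity on $[0,1]$.

Conversely, suppose $g(x)\le x$ for all $x$, and let $\varepsilon>0$. Apply Theorem 1.2 with a smaller parameter $\varepsilon'$, a partition of mesh at most $\varepsilon'$, and rationals $y_j\in(0,1)$ satisfying $|y_jx_j-g(x_j)|\le\varepsilon'$. If $m$ is admissible and $\tau_{j-1}\le m<\tau_j$, then $|x-x_j|\le2\varepsilon'$. Therefore
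$$|s(\phi_m)-g(x)|\le4\varepsilon'+|g(x_j)-g(x)|.$$
By uniform continuity, this is at most $\varepsilon$ when $\varepsilon'$ is small enough. ∎

## 7. Conclusions and future work

For symmetric models with large domains and unrestricted arity, the continuous similarity curves of typical instances are now characterized: they are exactly the curves below the diagonal $s=r/r_s$, where $r_s$ is the solubility threshold. The sudden shrinking of the solution space proposed in [14] does occur in this class. So does the opposite event, in which a constraint destroys almost all solutions and leaves the survivors far less similar than before. The weighted average $s_{av}$ cannot follow this second kind of jump.

Three questions remain open here.

1. Can a symmetric *Boolean* model have a jump inside its soluble region? Our construction needs loads that are compatible with each other but not with a fixed value, and it obtains them from a large domain.
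2. What is the best bound in Theorem 1.1 for a fixed $d$?
3. Do the sequences $r_j(n)$ converge? We have proved only that $\tau_j/n$ is concentrated around them, and that they eventually lie in a small interval around $x_j/M$.
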